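# Cylindrical Approximation of the Full Burgers–Hopf Equation: The Exact Convergence Rate and How to Improve It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact convergence rate of the cylindrical approximation for the Burgers–Hopf equation, including its advection term. The cylindrical approximation replaces a functional differential equation by a PDE in finitely many coefficients. Miyagawa and Yokota proved that the approximated solutions converge. However, they obtained no rate, and their proof for the Burgers–Hopf equation omits advection.

We consider Gaussian initial data with spectrum $S_k\sim\sigma^2|k|^{-\gamma}$ and retain the Fourier modes up to $N$. The error then has exact order $N^{-3-\gamma}$ for $\gamma\ge0$ and $N^{-3-2\gamma}$ for $-1<\gamma\le0$. The upper bound holds at any amplitude, for all functional derivatives, uniformly on bounded sets of inputs and for all times $t\ge t_0>0$. We compute the leading term and cancel it by an explicit change of the initial condition. For white noise, this improves $N^{-3}$ to $N^{-4}$ up to logarithms. We also give a time-uniform error bound for arbitrary square-integrable data.

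## 1 Introduction

A functional differential equation (FDE) is an equation for a functional $F([\theta],t)$ that contains functional derivatives $\delta F/\delta\theta(x)$. A central example is Hopf's equation [3], whose solution encodes all equal-time statistics of a randomly initialized flow. The *cylindrical approximation* expands $\theta$ in an orthonormal basis and keeps $m$ coefficients, which turns the FDE into an $m$-dimensional PDE.

Miyagawa and Yokota [1] solve this PDE with a physics-informed neural network (PINN). Their main theorem [1, Thm. 3.2] states that the approximated solution converges to the true one when functional derivatives enter the FDE through inner products. The convergence is uniform on compact sets of inputs and on bounded time intervals.

However, this guarantee leaves two gaps. First, it has no rate, so it does not say how large $m$ must be. The rate is described as unknown in [1, App. C]. Second, the proof [1, App. E] is carried out for two first-order equations, one of which is the Burgers–Hopf equation (BHE) without advection. In the Fourier basis, that equation does not couple the retained modes to the discarded ones. The closure problem of turbulence is therefore absent from it.

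We close both gaps for the full BHE, which is of second order. For Gaussian data, almost all of the truncation error is created during a short initial time layer. We expand the error there in Wick products and propagate it with the Cole–Hopf transformation [19, 20]. Only two contributions survive, and both act as a small change of the initial spectrum.

The paper makes three contributions. (1) We prove convergence for the full BHE with an explicit bound, for every initial law on $L^2$ and uniformly in time (Thm. 3.1). (2) As our main result, we find the exact rate and the leading error term for Gaussian power-law data (Thm. 3.2). This covers every exponent for which the velocity potential is a function, including the white-noise ("delta") initial condition of [1]. (3) We raise the order of convergence without changing the approximated PDE (Cor. 3.3).

## 2 Related Work

Venturi and Dektor [2] developed the stability and consistency theory on which [1] builds. For Hopf equations, the cylindrical approximation describes the law of a Galerkin system, and qualitative convergence of such laws goes back to Foias [4] and Vishik and Fursikov [5]. Cohen, de Feo, Hebner and Sirignano [6] recently proved universal approximation theorems for second-order equations on Hilbert spaces. Their theorems concern the unprojected equation.

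The closest quantitative results come from numerical analysis. For finite element approximations of semilinear parabolic equations with bounded, compatible $H^\alpha$ data, $0\le\alpha<2$, the sharp order at positive times is essentially $2+2\alpha$ [7]. At the regularity of our data, that exponent would formally be $1+\gamma$. For the stochastically forced Burgers equation, spectral Galerkin approximations have weak order almost $2$ under trace-class noise [8] and almost $1$ under space-time white noise [9]. These are upper bounds for a different problem. We know of no earlier sharp rate or error expansion for a Hopf equation with advection.

Several of our ideas have precedents. Maximum principles for spectral methods appear in [11], error estimates through the primitive in [12], and the Cole–Hopf transformation in numerical analysis in [10]. Diagram expansions for turbulence go back to Wyld [15]. Our two leading terms are rigorous counterparts of the eddy viscosity and backscatter of closure theories [13, 14]. Expanding a weak error in order to cancel its leading term follows Talay and Tubaro [16].

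## 3 Proposed Approach

### 3.1 Step 1: Measuring the Error of the Cylindrical Approximation

Let $\{\phi_j\}_{j\ge0}$ be an orthonormal basis of a real Hilbert space $H$. Let $P_m$ be the projection onto the first $m$ elements, and put $a_j=(\theta,\phi_j)$. The approximated equation is obtained by replacing $\theta$ with $P_m\theta$ and $\delta/\delta\theta(x)$ with $\sum_{j<m}\phi_j(x)\,\partial/\partial a_j$. Its solution $f(\boldsymbol a,t)$ starts from $F([P_m\theta],0)$, but in general it differs from $F([P_m\theta],t)$ at later times.

#### 3.1.1 Application 1: First-order Equations

Here the classical method of characteristics settles the question. Let $F$ be a $C^1$ solution of $\partial_tF=(v(\theta),\delta F/\delta\theta)$, and let $f$ be a $C^1$ solution of the approximated equation. Suppose that $\dot\vartheta_s=P_mv(\vartheta_s)$ with $\vartheta_0=P_m\theta$ is solvable on $[0,t]$. Then $f(\boldsymbol a,t)=F([\vartheta_t],0)$, and differentiating $F([\vartheta_s],t-s)$ gives

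$$f(\boldsymbol a,t)-F([P_m\theta],t)=-\int_0^t\Big((1-P_m)v(\vartheta_s),\,(1-P_m)\frac{\delta F}{\delta\theta}([\vartheta_s],t-s)\Big)ds.\tag{1}$$

The error is thus a product of two tails. For the transport equation of [1], where $v=-u$ and $F([\theta],0)=\rho_0(u,\theta)$, it equals $\rho_0t\|(1-P_m)u\|^2$. For the advection-free BHE in the Fourier basis, it is zero.

#### 3.1.2 Application 2: The Full Burgers–Hopf Equation

From now on, $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the normalized measure $dx$, and $H=L^2(\mathbb T;\mathbb R)$. We write $e_k=e^{ikx}$, $\hat f(k)=\int fe_{-k}$ and $T_t=e^{t\partial_x^2}$. The full BHE is

$$\frac{\partial\Phi}{\partial t}=\int dx\,\theta(x)\left(\partial_x^2\frac{\delta\Phi}{\delta\theta(x)}-i\,\partial_x\frac{\delta^2\Phi}{\delta\theta(x)^2}\right).\tag{2}$$

By its solution we mean $\Phi([\theta],t)=\mathbb E e^{i(u(t),\theta)}$, where $\partial_tu=\partial_x^2u+\partial_x(u^2)$ with random initial value $u_0$. Any positive viscosity and any period reduce to this form by scaling. If $u_0=\partial_xh_0$ with $h_0$ continuous and $\int h_0=0$, then

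$$u(t)=\partial_x\log T_te^{h_0}.\tag{3}$$

We use the real Fourier basis with $m=2N+1$. Then $P=P_m$ keeps the modes $|k|\le N$, and we put $Q=1-P$. The approximated equation is

$$\frac{\partial f}{\partial t}=\sum_{j,l<m}(\phi_j,\phi_l'')\,a_j\frac{\partial f}{\partial a_l}-i\sum_{j,l,n<m}\big(\phi_j,(\phi_l\phi_n)'\big)\,a_j\frac{\partial^2f}{\partial a_l\partial a_n},\tag{4}$$

with $f(\boldsymbol a,0)=\Phi([P\theta],0)$. It has exactly one bounded continuous distributional solution (App. A.1). We write $\Phi_N([\theta],t)=f(\boldsymbol a,t)$.

**Theorem 3.1 (Arbitrary initial laws).** *Let $u_0$ be any random element of $H$. For every $\theta\in H^1(\mathbb T)$,*

$$\sup_{t\ge0}|\Phi_N-\Phi|([\theta],t)\le\mathbb E\min\Big\{2,\ \|\theta'\|_{L^1}\Big(\sqrt{\tfrac2N}\,\|Qu_0\|+\tfrac2N\|u_0\|^2\Big)\Big\}.$$

*In particular, $\Phi_N\to\Phi$ uniformly on $K\times[0,\infty)$ for every compact $K\subset H$.*

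The proof is given in App. B.

Next, let $u_0=\sum_{k\ne0}\xi_ke_k$ be a centered stationary Gaussian field. That is, $\xi_{-k}=\overline{\xi_k}$ and $\mathbb E\xi_k\xi_l=S_k\mathbf 1_{k+l=0}$, so that

$$\Phi([\theta],0)=\exp\Big(-\tfrac12\sum_{k\ne0}S_k|\hat\theta(k)|^2\Big).$$

For $\gamma>-1$, put

$$\beta=\min(1,1+\gamma),\qquad \varepsilon_N=N^{-2-\gamma-\beta}=\begin{cases}N^{-3-\gamma},&\gamma\ge0,\\ N^{-3-2\gamma},&-1<\gamma\le0.\end{cases}$$

We use two conditions on the spectrum:

$$\text{(S1)}\quad S_k\le B|k|^{-\gamma},\qquad\qquad\text{(S2)}\quad\big||k|^\gamma S_k-\sigma^2\big|\le B|k|^{-\beta}.$$

The derivative $\partial/\partial S_q$ varies $S_q$ and $S_{-q}$ together.

**Theorem 3.2 (Exact convergence rate).** *Assume (S1), and let $t_0,R>0$. There is $C=C(\gamma,B,t_0,R)$ such that (i) and (ii) hold for all $N\ge2$, $t\ge t_0$ and $\|\theta\|\le R$.*

*(i) $|\Phi_N-\Phi|\le C\varepsilon_N$.*

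*(ii) If (S2) also holds, then*

$$\Big|\Phi_N-\Phi-\sum_{q=1}^Nb_{N,q}\,q^2\frac{\partial\Phi}{\partial S_q}\Big|\le C\varepsilon_NN^{-\beta}(\log N)^C,$$

*where*

$$b_{N,q}=\frac{2\sigma^2S_q}{N^{3+\gamma}}-\frac{\sigma^4}{(3+2\gamma)N^{3+2\gamma}}.$$

*(iii) If (S2) holds with $\sigma>0$, then $(\Phi_N-\Phi)/\varepsilon_N$ converges. For every $t>0$ and $R>0$, the limit is not identically zero on $\{\|\theta\|\le R\}$.*

*Parts (i) and (ii) also hold for the functional derivatives of any order, in the norm of multilinear forms on $H$, with $C$ depending on the order.*

The proof is given in App. C. The first term of $b_{N,q}$ reflects the eddy viscosity that the truncation loses, and the second reflects the lost backscatter. The first dominates for $\gamma>0$ and the second for $\gamma<0$. For white noise, $S_k\equiv\sigma^2$, they have the same order:

$$\Phi_N-\Phi=\frac{5\sigma^4}{3N^3}\sum_{q\ge1}q^2\frac{\partial\Phi}{\partial S_q}+O\big(N^{-4}(\log N)^C\big).$$

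One may add an independent Gaussian mean velocity $\xi_0$, as in [1]. By Galilean invariance and stationarity, this multiplies both $\Phi$ and $\Phi_N$ by $\mathbb Ee^{i\xi_0\hat\theta(0)}$.

### 3.2 Step 2: Correcting the Initial Condition

The leading error is the response of $\Phi$ to a change of the spectrum. It can therefore be cancelled in advance.

**Corollary 3.3 (Corrected approximation).** *Assume (S1) and (S2). For large $N$, the numbers $\tilde S_{\pm q}=S_q-q^2b_{N,q}$, $1\le q\le N$, are nonnegative. Let $\tilde\Phi_N$ solve Eq. (4) with the Gaussian initial condition of spectrum $\tilde S$. Then*

$$|\tilde\Phi_N-\Phi|\le C\varepsilon_NN^{-\beta}(\log N)^C$$

*for $t\ge t_0$ and $\|\theta\|\le R$. The same holds for the functional derivatives of any order.*

The proof is given in App. C.4. For white noise, $\tilde S_q=\sigma^2\big(1-\frac{5\sigma^2q^2}{3N^3}\big)$. The input dimension needed for accuracy $\epsilon$ then drops from order $\epsilon^{-1/3}$ to at most order $\epsilon^{-1/4}$, up to logarithms. In a PINN, only the target of the initial-condition loss changes.

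## 4 Limitations

Our new results concern the BHE in one space dimension. They do not cover every FDE in the informal statement of [1, Thm. 3.2]. In particular, the proofs use the Cole–Hopf transformation and do not apply to the Navier–Stokes Hopf equation.

We do not track how the constants in Thm. 3.2 depend on $t_0$ or on the Reynolds number. We also estimate only the error of the cylindrical approximation. The error of a trained PINN must be added to it.

# Appendix

## A Theoretical Background

### A.1 The Approximated Equation

Let $u_N$ solve the Galerkin system

$$\partial_tu_N=\partial_x^2u_N+\partial_xP(u_N^2),\qquad u_N(0)=Pu_0.$$

Since $\frac d{dt}\|u_N\|^2=-2\|\partial_xu_N\|^2$, this ODE has a smooth flow for all real times. Eq. (4) is the Fourier transform of its Liouville equation. The latter has a unique weakly continuous distributional solution, as one sees by testing with compactly supported functions transported by the flow. Hence Eq. (4) has a unique bounded continuous solution, and $\Phi_N([\theta],t)=\mathbb Ee^{i(u_N(t),\theta)}$.

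For mean-zero data, define $h_N$ by $\partial_th_N=\partial_x^2h_N+P(u_N^2)$ and $h_N(0)=Ph_0$. Then $u_N=\partial_xh_N$ and $\int h_N\ge0$. With $X=Q(u_N^2)$,

$$\partial_te^{h_N}=\partial_x^2e^{h_N}-Xe^{h_N}.\tag{5}$$

For $s\le t$, the maximum principle gives

$$\big\|h_N(t)-\log T_{t-s}e^{h_N(s)}\big\|_\infty\le\int_s^t\|X(s')\|_\infty\,ds'.\tag{6}$$

### A.2 Gaussian Tools

In the rest of App. A and in App. C, all spectra satisfy (S1), and $S_0=0$. The series $h_0=\sum_{k\neq0}\xi_ke_k/(ik)$ converges uniformly almost surely. By Fernique's theorem, $e^{\|h_0\|_\infty}$ has all moments.

For a tuple $q=(q_1,\dots,q_r)$, write

$$\bar q=\sum_iq_i,\qquad q_I=\sum_{i\in I}q_i,\qquad|q|=\max_i|q_i|,\qquad S^q=\prod_iS_{q_i}.$$

Let $D_k$ be the complex-linear derivative with respect to $h_0$ in the direction $e_k$. Put $\partial_k=\partial/\partial\xi_k=D_k/(ik)$. Colons denote Wick ordering. We use the following standard facts [17, 18].

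- **(G1) Integration by parts.** $\mathbb E[F'\,{:}\xi_kF{:}]=S_k\mathbb E[(\partial_{-k}F')\,{:}F{:}]$. In particular, $\mathbb E[\xi_kF']=S_k\mathbb E\partial_{-k}F'$.
- **(G2) Wick's rule.** $\xi_k\,{:}F{:}={:}\xi_kF{:}+S_k\,{:}\partial_{-k}F{:}$.
- **(G3) Hypercontractivity.** If $F=\sum_qc(q)\,{:}\xi_{q_1}\cdots\xi_{q_n}{:}$ and $d\ge2$, then $\|F\|_{L^d(\mathbb P)}^2\le(d-1)^nn!\sum_q|c(q)|^2S^q$.
- **(G4) Interpolation.** If $F(h_0)$ is bounded, with two bounded continuous derivatives on $C(\mathbb T)$, then
$$\mathbb E_{S'}F-\mathbb E_SF=\sum_{l\ge1}\frac{S_l'-S_l}{l^2}\int_0^1\mathbb E_{S+\lambda(S'-S)}D_lD_{-l}F\,d\lambda.$$
- **(G5) Poincaré inequality.** For real $F$, we have $\operatorname{Var}F\le\mathbb E\sup_f|DF[f]|^2$. The supremum runs over real $f$ with $\sum_ll^2|\hat f(l)|^2/S_l\le1$ and $\hat f(l)=0$ whenever $S_l=0$.

### A.3 Observables

Fix $t\ge t_0$ and a smooth $\varphi:H\to\mathbb C$ that has polynomial growth together with each of its derivatives. We estimate $\mathbb E\varphi(u_N(t))-\mathbb E\varphi(u(t))$. The choice $\varphi(u)=i^n(u,\psi_1)\cdots(u,\psi_n)e^{i(u,\theta)}$ with $\|\psi_j\|\le1$ gives the $n$th functional derivative.

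Constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma$, $B$, $t_0$, the growth bounds of $\varphi$, and fixed exponents and orders.

For positive $z\in C^1(\mathbb T)$, let $G(z)=\varphi(z'/z)$, and put

$$J(S)=\mathbb E\varphi(u(t))=\mathbb EG(T_te^{h_0}).$$

For times $s\ge t_0/2$, the heat kernel is bounded below and its derivatives are bounded. So if $f\ge0$ and $\int f\gtrsim1$, then $T_sf$ lies in a fixed convex set

$$\mathcal C=\{z:\ \min z\ge c,\ \|z\|_{C^1}\le C\min z\}.$$

The function $G$ is homogeneous of degree zero. On $\mathcal C$ we therefore have $\|G^{(n)}(z)\|\lesssim(\min z)^{-n}\lesssim1$.

Define

$$\omega(k)=(1+|k|)^{-2-\gamma},\qquad\|f\|_*=\sum_j(1+|j|)^2e^{-t_0j^2/2}|\hat f(j)|.$$

Then $\omega$ is summable and $\omega*\omega\lesssim\omega$. For $s\ge t_0/2$, the norm $\|f\|_*$ bounds the $C^1$ norms of $T_sf$ and $T_s\partial_xf$.

Let $g(s)=T_sh_0$ and $Z_s={:}e^{g(s)}{:}=e^{g(s)}/\mathbb Ee^{g(s,0)}$. By Jensen's inequality, $z_0:=T_tZ_0\in\mathcal C$. For a finitely supported $\kappa$ on $(\mathbb Z\setminus\{0\})^r$, put

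$$V_s[\kappa]=\sum_q\kappa(q)\,e_{\bar q}\,{:}\xi_{q_1}\cdots\xi_{q_r}e^{g(s)}{:}\,.$$

**Lemma A.1 (Fourier decay).** *For $d\ge2$ and $r\ge0$, uniformly in $s\ge0$ and $k\in\mathbb Z$,*

$$\big\|\,\|e_kV_s[\kappa]\|_*\big\|_{L^d(\mathbb P)}^2\lesssim\sum_q|\kappa(q)|^2S^q\,\omega(k+\bar q).$$

*In particular, $\|e_kZ_s\|_*$ is $O(\omega(k)^{1/2})$ in every $L^d(\mathbb P)$.*

*Proof.* Expand the exponential. The $j$th term of the $n$th Fourier coefficient of $V_s[\kappa]$ is a Wick polynomial of degree $r+j$. Its coefficients are bounded by $|\kappa(q)|/(j!\,|l_1\cdots l_j|)$ and are supported on $\bar q+\bar l=n$. Since $S_l/l^2\lesssim\omega(l)$ and $\omega*\omega\lesssim\omega$, (G3) bounds its $L^d$ norm by

$$C^{r+j}\frac{\sqrt{(r+j)!}}{j!}\Big(\sum_q|\kappa(q)|^2S^q\omega(n-\bar q)\Big)^{1/2}.$$

This is summable in $j$. To conclude, use $\omega(n-k-\bar q)\le(1+|n|)^{2+\gamma}\omega(k+\bar q)$ in the definition of $\|\cdot\|_*$. ∎

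Define

$$\mathcal G(k_1,\dots,k_n)=G^{(n)}(z_0)\big[T_t(Z_0e_{k_1}),\dots,T_t(Z_0e_{k_n})\big],\qquad K_q=K_q(S)=\mathbb E\,\mathcal G(q,-q).$$

By homogeneity, each $\mathcal G(k)$ is a bounded function of $h_0$ that does not depend on the normalization of $Z_0$. Homogeneity also gives $\mathcal G(0)=\mathcal G(0,0)=0$. Thus $K_0=0$, and by symmetry $K_{-q}=K_q$. The chain rule and Lem. A.1 give

$$\begin{aligned}D_l\mathcal G(k)&=\mathcal G(k,l)+\sum_i\mathcal G(k_1,\dots,k_i+l,\dots,k_n),\\ \mathbb E|\mathcal G(k)|&\lesssim\prod_i\omega(k_i)^{1/2}.\end{aligned}\tag{7}$$

In particular, $|K_q|\lesssim\omega(q)$.

**Lemma A.2 (Dependence on the spectrum).**

*(a) We have*

$$J(S')-J(S)=\sum_{q\ge1}\frac{S_q'-S_q}{q^2}\int_0^1K_q\big(S+\lambda(S'-S)\big)\,d\lambda.$$

*Hence $K_q=q^2\,\partial J/\partial S_q$.*

*(b) $\sum_q|K_q(S')-K_q(S)|\lesssim\sum_{l\ge1}|S_l'-S_l|/l^2$.*

*(c) For $q\ge1$, we have $qK_q=\sum_{l\ne0}(S_l/l)K_{q-l}+O(q^{-1-\gamma-\beta})$.*

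*Proof.* Part (a) follows from (G4), because $D_qD_{-q}G(z_0)=\mathcal G(q,-q)+\mathcal G(0)$.

For (b), apply (G4) to $\mathcal G(q,-q)$. By Eq. (7),

$$\mathbb E|D_lD_{-l}\mathcal G(q,-q)|\lesssim\omega(q)+\omega(q+l)+\omega(q-l),$$

and the sum of the right side over $q$ is $O(1)$.

By (b), it suffices to prove (c) for finitely supported $S$. Insert

$$iqZ_0e_q=\partial_x(Z_0e_q)-\sum_l\xi_lZ_0e_{q+l}$$

into the first argument of $\mathcal G(q,-q)$. The first term contributes $O(\omega(q))$. By (G1) and Eq. (7),

$$qK_q=O(\omega(q))-\sum_{l\ne0}\frac{S_l}l\Big(K_{q+l}+K_q+\mathbb E\,\mathcal G(q+l,-q,-l)\Big).$$

The terms $K_{q+l}$ give the asserted sum, and the terms $K_q$ cancel by oddness. In the last term, the range $|l|\le q/2$ contributes

$$\lesssim\omega(q)\sum_{0<|l|\le q/2}|l|^{-1-\gamma}\omega(l)^{1/2}\lesssim\omega(q)\,q^{1-\beta}.$$

The range $|l|>q/2$ contributes $\lesssim q^{-1-\gamma}q^{-3/2-\gamma}$, by the Cauchy–Schwarz inequality. All three errors are $O(q^{-1-\gamma-\beta})$. ∎

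## B Proofs I: Arbitrary Initial Laws

*Proof of Thm. 3.1.* Both the Burgers equation and its Galerkin system are invariant under $u\mapsto c+u(t,x+2ct)$. It therefore suffices to bound $|(u_N(t)-u(t),\theta)|$ for a deterministic $u_0$ of mean zero.

Put $c_k=k|\hat u_N(k)|$ for $1\le k\le N$. If $k+l>N$, then $\frac1{kl}\le\frac1N(\frac1k+\frac1l)$. The Cauchy–Schwarz and Hardy inequalities give

$$\|X\|_\infty\le2\sum_{k+l>N}\frac{c_kc_l}{kl}\le\frac4N\sum_{l=1}^N\frac{c_l}l\sum_{j=1}^lc_{N+1-j}\le\frac8N\sum_{k=1}^Nc_k^2=\frac4N\|\partial_xu_N\|^2.$$

By the energy identity, $\int_0^\infty\|X\|_\infty\le2\|u_0\|^2/N$.

The map $h\mapsto\log T_te^h$ is 1-Lipschitz in the supremum norm, and $\|Qh_0\|_\infty\le\sqrt{2/N}\,\|Qu_0\|$. Eq. (6) now gives

$$\|h_N(t)-\log T_te^{h_0}\|_\infty\le\sqrt{2/N}\,\|Qu_0\|+2\|u_0\|^2/N.$$

An integration by parts proves the stated bound, which tends to zero by dominated convergence.

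Finally, $\|u_N(t)\|$ and $\|u(t)\|$ are at most $\|u_0\|$. Hence $\Phi_N$ and $\Phi$ are equicontinuous in $\theta\in H$, uniformly in $N$ and $t$. This gives uniform convergence on compact sets. ∎

## C Proofs II: Gaussian Initial Laws

We may assume that $N$ is large. Put $\eta=N^{-\beta}$ and $\gamma_+=\max(\gamma,0)$. The symbols $\preceq$ and $\tilde O$ allow an additional factor $(\log N)^C$. We repeatedly use

$$N^{-1-\gamma}=N^{-\gamma_+}\eta\le\eta,\qquad N^{-3-2\gamma}\le\varepsilon_N=N^{-1-\gamma_+}\eta^2,$$

and, for $0<|k|\le N$,

$$|k|^{\gamma_+}S_k\lesssim N\eta,\qquad\sum_k|k|^{-\gamma}\lesssim N^2\eta,\qquad\sum_k|k|^{-1-\gamma}\preceq N\eta.\tag{8}$$

Let $S^{[\lambda]}$ equal $S$ on $|k|\le N$ and $\lambda S$ elsewhere. We split the error as

$$\mathbb E\varphi(u_N(t))-J(S)=\underbrace{J(S^{[0]})-J(S)}_{\mathrm I}+\underbrace{\mathbb E\varphi(u_N(t))-J(S^{[0]})}_{\mathrm{II}}.$$

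Parts (i) and (ii) of Thm. 3.2 follow by adding the next two propositions.

### C.1 Truncation of the Initial Condition

**Proposition C.1.** *Under (S1), $\mathrm I=O(\varepsilon_N)$. If (S2) also holds, then*

$$\mathrm I=-\frac{\sigma^4}{(3+2\gamma)N^{3+2\gamma}}\sum_{j=1}^NK_j(S)+\tilde O(\eta\varepsilon_N).$$

*Proof.* By Lem. A.2(a),

$$\mathrm I=-\sum_{q>N}\frac{S_q}{q^2}\int_0^1K_q(S^{[\lambda]})\,d\lambda=O(N^{-3-2\gamma}).$$

Now assume (S2). Put $c_l=S_l^{[\lambda]}/l$ and $c_0=0$. We claim that, for $q>N$,

$$\sum_j|c_{q-j}-c_q|\,\omega(j)\lesssim q^{-1-\gamma}(q-N)^{-\beta}\log q.$$

To see this, split the sum into three ranges.

- If $|j|\le q/2$ and $|j|<q-N$, then (S2) gives $|c_{q-j}-c_q|\lesssim q^{-1-\gamma}(q^{-\beta}+|j|/q)$. Moreover, $\sum_{|j|\le q}|j|\omega(j)\lesssim q^{1-\beta}\log q$.
- The range $q-N\le|j|\le q/2$ contributes $\lesssim q^{-1-\gamma}(q-N)^{-1-\gamma}$.
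- The range $|j|>q/2$ contributes $\lesssim\omega(q)q^{1-\beta}\log q+q^{-2-2\gamma}$.

The claim and Lem. A.2(c) give

$$K_q(S^{[\lambda]})=\frac{2\lambda S_q}{q^2}\sum_{j\ge1}K_j(S^{[\lambda]})+O\big(q^{-2-\gamma}(q-N)^{-\beta}\log q\big).$$

The error term contributes $\tilde O(N^{-3-2\gamma}\eta)$ to $\mathrm I$. By Lem. A.2(b) and $|K_j|\lesssim\omega(j)$, the sum over $j$ equals $\sum_{j=1}^NK_j(S)+O(\eta)$. Finally,

$$\sum_{q>N}\frac{S_q^2}{q^4}=N^{-3-2\gamma}\Big(\frac{\sigma^4}{3+2\gamma}+O(\eta)\Big).\qquad∎$$

### C.2 Truncation of the Dynamics

**Proposition C.2.** *Under (S1), $\mathrm{II}=O(\varepsilon_N)$. If (S2) also holds, then*

$$\mathrm{II}=\frac{2\sigma^2}{N^{3+\gamma}}\sum_{q=1}^NS_qK_q(S)+\tilde O(\eta\varepsilon_N).$$

Throughout the proof, the Gaussian field has spectrum $S^{[0]}$, so frequency sums run over $0<|k|\le N$. Put $\ell=\log N$, $\tau=\ell^2/N^2$ and $U_0=\ell N\eta^{1/2}$. The letter $A$ denotes an arbitrarily large fixed exponent.

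#### Step 1: Power series on the initial layer

Take any mean-zero Galerkin datum with $U:=\|u_N(0)\|_\infty\le3U_0$. Set $u^{(1)}(s)=T_su_N(0)$. For $n\ge2$, set

$$w^{(n)}=\sum_{j=1}^{n-1}u^{(j)}u^{(n-j)},\qquad h^{(n)}(s)=\int_0^sT_{s-s'}Pw^{(n)}(s')\,ds',$$

and $u^{(n)}=\partial_xh^{(n)}$, $X^{(n)}=Qw^{(n)}$.

We use $\|P\|_{L^\infty\to L^\infty}\lesssim\ell$, Bernstein's inequality, and the bound $4^n$ for the Catalan numbers. With $\rho=C\ell^3U/N\preceq N^{-\beta/2}$, they give, on $[0,\tau]$,

$$\|u^{(n)}\|_\infty\le U\rho^{n-1},\qquad\|h^{(n)}\|_\infty\le\rho^n,\qquad\|X^{(n)}\|_\infty\le C\ell nU^2\rho^{n-2}.$$

The three series therefore converge to $u_N$, $h_N-T_sh_N(0)$ and $X$, respectively. Let $Y^{(n)}$ be the part of degree $n$ of $Y=X\exp\big(\sum_{n\ge2}h^{(n)}\big)$. Then

$$\|Y^{(n)}\|_\infty\le C\ell U^2(2\rho)^{n-2}.\tag{9}$$

Every term of degree $n$ has the form $\sum_k(\text{kernel})(k)\prod_i\hat u_N(0,k_i)\,e_{\bar k}$. The recursion defines these kernels for all $k\in\{-N,\dots,N\}^n$, including tuples with zero entries.

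By induction, the kernels of $u^{(n)}$ and $w^{(n)}$ are bounded by $C_ne^{-s\bar k^2/n}$. The induction uses $N\tau\le1$ and $\frac{x^2}j+\frac{y^2}{n-j}\ge\frac{(x+y)^2}n$. Hence $\|X^{(n)}(\tau)\|_\infty\le C_n(2NU)^ne^{-\ell^2/n}$. Using this for finitely many $n$, and the geometric bound for the rest, we obtain

$$\|X(\tau)\|_\infty\lesssim N^{-A}U^2.\tag{10}$$

#### Step 2: Later times

Let $\Omega_N=\{\|Pu_0\|_\infty\le U_0\}$. The variance of $Pu_0(x)$ is $O(N^2\eta)$, and $\|Pu_0\|_\infty$ is at most twice a maximum over $O(N)$ grid points. Thus $\mathbb P(\Omega_N^c)\lesssim Ne^{-c\ell^2}$. Since $\|u_N(t)\|\le\|Pu_0\|$, the event $\Omega_N^c$ contributes $O(N^{-A})$ to $\mathrm{II}$.

On $\Omega_N$ we have $\|u_N\|_\infty\le2U_0$ on $[0,\tau]$. Suppose that $\|u_N\|_\infty\le3U_0$ on $[0,s_1]$. Apply Eq. (10) with initial time $s-\tau$, and use the energy bound $\|u_N(s)\|_\infty^2\le2Ne^{-2s}U_0^2$. This gives $\|X(s)\|_\infty\lesssim N^{-A}e^{-2s}$ on $[\tau,s_1]$.

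The maximum principle for

$$\partial_tu_N=\partial_x^2u_N+2u_N\partial_xu_N-\partial_xX,$$

together with $\|\partial_xX\|_\infty\le2N\|X\|_\infty$, yields $\|u_N(s_1)\|_\infty\le2U_0+1<3U_0$. By continuity, these bounds hold for all times. Therefore $\int_\tau^\infty\|X\|_\infty\lesssim N^{-A}$.

By Eq. (6), the function $h_N(t)-\log T_{t-\tau}e^{h_N(\tau)}$ is $O(N^{-A})$. Its second derivative is $O(NU_0)$ in $H$. The inequality $\|f'\|^2\le\|f\|\|f''\|$ then gives

$$\varphi(u_N(t))=G\big(T_{t-\tau}e^{h_N(\tau)}\big)+O(N^{-A})\quad\text{on }\Omega_N.\tag{11}$$

#### Step 3: Wick expansion

Let $y_n(k)$ be the symmetrized kernel of $Y^{(n)}(s)$, for $s\le\tau$. In the recursion, a time integral costs $\tau$, a space derivative costs $N$, and differentiating a heat factor in $k$ costs $O(\tau N)$. This shows the following.

- **(Y1)** The kernel $y_n$ is a sum of $O(1)$ terms. Each term is a product of indicators $\mathbf 1\{|k_I|\le N\}$, exactly one indicator $\mathbf 1\{|k_I|>N\}$, and a smooth function on $[-N,N]^n$. That function is $\tilde O(N^{2-n})$, and its gradient is $\tilde O(N^{1-n})$.
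- **(Y2)** $y_n(-k)=(-1)^ny_n(k)$. Indeed, the kernel of $u^{(n)}$ has parity $(-1)^{n-1}$, and those of $h^{(n)}$ and $X^{(n)}$ have parity $(-1)^n$.

Apply (G2) $n$ times to $Z_sY^{(n)}$. Each factor $\xi_k$ is paired with another factor, contracted with $e^{g(s)}$, or left inside the Wick product. A contraction with $e^{g(s)}$ produces

$$\mu_k=S_ke_k\,\partial_{-k}g(s)=iS_ke^{-sk^2}/k.$$

With $p$ pairs, $a$ contractions and $r$ remaining factors, we get

$$Z_sY^{(n)}=\sum_{2p+a+r=n}V_s[\kappa_{p,a,r}],\tag{12}$$

where

$$\kappa_{p,a,r}(q)=\frac{n!}{2^pp!\,a!\,r!}\sum_{l,k}y_n(l_1,-l_1,\dots,l_p,-l_p,k_1,\dots,k_a,q)\prod_{i=1}^pS_{l_i}\prod_{j=1}^a\mu_{k_j}.$$

This formula also defines $\kappa_{p,a,r}(0)$. When $r=0$, we use that symbol for the number $\kappa_{p,a,0}$.

**Lemma C.3 (Kernel bounds).** *Let $\kappa=\kappa_{p,a,r}$ and $M=N^{2-r}\eta^{p+a}$. Then*

$$|\kappa(0)|\preceq MN^{-\gamma_+},\qquad|\kappa(q)-\kappa(0)|\preceq M(|q|/N)^{1+\gamma_+}.$$

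*Moreover, $\kappa(0)=0$ if $r$ is odd or if $p+a\le1$.*

*Proof.* By (Y1) and Eq. (8), the absolute values of the terms defining $\kappa(q)$ sum to

$$\tilde O\big(N^{2-n}(N^2\eta)^p(N\eta)^a\big)=\tilde O(M).$$

This settles the case $|q|>N/(2n)$.

Call a summation variable *large* if its modulus is at least $N/(2n)$. One value of a large $l_i$ has weight $O(N^{-\gamma})$, and one value of a large $k_j$ has weight $O(N^{-1-\gamma})$. In both cases, this is $N^{-1-\gamma_+}$ times the bound just used for the whole sum over that variable.

Let $|q|\le N/(2n)$. Because of the factor $\mathbf 1\{|k_I|>N\}$, every nonzero term has a large summation variable. This gains a factor $N^{-\gamma_+}$ and proves the first bound.

Now replace $q$ by $0$. The change of the smooth factors gains a further factor $|q|/N$. An indicator can change only if a signed sum of distinct summation variables lies within $r|q|\le N/2$ of $\pm N$. One of these variables is then large, and it has $O(|q|)$ possible values once the others are fixed. Both kinds of change therefore total $\tilde O(MN^{-1-\gamma_+}|q|)$. This proves the second bound, since $|q|\ge1$ for $q\ne0$.

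By (Y2) and the oddness of $\mu$, we have $\kappa(-q)=(-1)^{n+a}\kappa(q)=(-1)^r\kappa(q)$. Hence $\kappa(0)=0$ for odd $r$. If $p+a\le1$ and $q=0$, no subset of the arguments of $y_n$ has a sum of modulus greater than $N$. So $\kappa(0)=0$ by (Y1). ∎

#### Step 4: Taylor expansion

Put $\zeta(s)=\mathbb Ee^{g(s,0)}/\mathbb Ee^{g(0,0)}$. By Eq. (8), $\zeta(s)=1+\tilde O(\eta)$ on $[0,\tau]$. On $\Omega_N$, Duhamel's formula for Eq. (5) gives

$$\frac{T_{t-\tau}e^{h_N(\tau)}}{\mathbb Ee^{g(0,0)}}=z_0-\int_0^\tau\zeta(s)\,T_{t-s}\big(Z_sY(s)\big)\,ds.\tag{13}$$

By Eq. (9), we may keep only the terms $Y^{(n)}$ with $2\le n\le n_0(A,\gamma)$. The $C^1$ norm of the resulting error, restricted to $\Omega_N$, is $O(N^{-A})$ in $L^2(\mathbb P)$. We expand the retained terms by Eq. (12).

The terms with $r=0$ sum to $c(s)Z_s$, where $c(s)=\sum_{n\le n_0}\mathbb E[Z_sY^{(n)}]$ is real. Put $\chi(s)=\int_s^\tau\zeta c$. Lem. C.3 gives $|\chi|\preceq N^{-\gamma_+}\eta^2$.

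Wick ordering the identity $\partial_se^g=\partial_x^2e^g-(\partial_xg)^2e^g$ gives

$$Z_s=T_sZ_0-\int_0^sT_{s-s'}V_{s'}[\kappa^*_{s'}]\,ds',\qquad\kappa_s^*(q_1,q_2)=e^{-s(q_1^2+q_2^2)}.\tag{14}$$

Consequently, up to the truncation error, the right side of Eq. (13) equals $(1-\chi(0))(z_0-\mathcal R)$, where

$$\mathcal R=\frac1{1-\chi(0)}\int_0^\tau T_{t-s}\Big(\zeta(s)\sum_{\substack{r\ge1\\2\le2p+a+r\le n_0}}V_s[\kappa_{p,a,r}]-V_s[\chi(s)\kappa_s^*]\Big)ds.$$

The function $G$ ignores positive scalar factors. Both $z_0$ and the left side of Eq. (13), divided by $1-\chi(0)$, lie in the convex set $\mathcal C$. We apply Taylor's formula between these two points and use Eq. (11). We then remove the restriction to $\Omega_N$ by the Cauchy–Schwarz inequality. The result is

$$\mathrm{II}=-\mathbb E\,G'(z_0)[\mathcal R]+O\big(\mathbb E\|\mathcal R\|_{C^1}^2+N^{-A}\big).\tag{15}$$

The kernel $\chi\kappa^*$ obeys the bound that Lem. C.3 gives for $\kappa(0)$ when $r=2$ and $p+a=2$. Steps 5 and 6 use only that bound for such terms, so they also cover $\chi\kappa^*$.

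#### Step 5: The quadratic term

Lem. C.3 gives $|\kappa(q)|\preceq M(|q|/N)^{\gamma_+}$ for $q\ne0$. Eq. (8) gives $|q|^{\gamma_+}S^q\lesssim(N\eta)^r$. Also, $\sum_q\omega(\bar q)\lesssim N^{r-1}$. Hence

$$\sum_q|\kappa(q)|^2S^q\omega(\bar q)\preceq N^{3-\gamma_+}\eta^{2p+2a+r}.$$

The exponent of $\eta$ is at least $3$ unless $(p,a,r)=(0,0,2)$. In that case $|\kappa(q)|\le\mathbf 1\{|\bar q|>N\}$, so one of the $|q_i|$ exceeds $N/2$. The sum is then

$$\lesssim N^{1-\gamma}\cdot N^2\eta\cdot\omega(N)\lesssim N^{3-\gamma_+}\eta^3.$$

By Lem. A.1 and Minkowski's inequality,

$$\mathbb E\|\mathcal R\|_{C^1}^2\preceq\tau^2N^{3-\gamma_+}\eta^3\preceq\eta\varepsilon_N.$$

#### Step 6: Negligible linear terms

By (G1), $\mathbb E\,G'(z_0)[T_{t-s}V_s[\kappa]]=\sum_q\kappa(q)W(q)$, where

$$W(q)=\prod_{j=1}^r\frac{iS_{q_j}}{q_j}\sum_\Pi\mathbb E\,G^{(1+|\Pi|)}(z_0)\Big[T_{t-s}(Z_se_{\bar q}),\ \big(T_t(Z_0e_{-q_I})\big)_{I\in\Pi}\Big].$$

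Here $\Pi$ runs over the partitions of $\{1,\dots,r\}$. By Lem. A.1 and Hölder's inequality,

$$|W(q)|\lesssim\prod_j|q_j|^{-1-\gamma}\ \omega(\bar q)^{1/2}\sum_\Pi\prod_{I\in\Pi}\omega(q_I)^{1/2}.\tag{16}$$

By symmetry, consider the region $|q|=|q_1|$, where the weight $|q|^{1+\gamma}$ cancels $|q_1|^{-1-\gamma}$. Let $I$ be the block containing $1$. The sum over $q_1$ of $\omega(\bar q)^{1/2}\omega(q_I)^{1/2}$ is $O(1)$ by the Cauchy–Schwarz inequality. Summing over the other variables with Eq. (8), we obtain

$$\sum_q|q|^{1+\gamma}|W(q)|\preceq(N\eta)^{r-1}.$$

Since $|q|^{\gamma_+-\gamma}\le N\eta$, Lem. C.3 now gives

$$\begin{aligned}\sum_q|\kappa(0)W(q)|&\preceq N^{1-\gamma_+}\eta^{p+a+r-1},\\ \sum_q|\kappa(q)-\kappa(0)|\,|W(q)|&\preceq N^{1-\gamma_+}\eta^{p+a+r}.\end{aligned}$$

Call a term *negligible* if it is $\tilde O(N^{1-\gamma_+}\eta^3)$. Such a term contributes $\tilde O(\eta\varepsilon_N)$ after time integration.

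If $r\ge1$ and $\kappa(0)\ne0$, then $p+a+r\ge4$, so the first sum is always negligible. The second is negligible when $p+a+r\ge3$. Three triples remain.

- **$(1,0,1)$.** Here $Y^{(3)}=X^{(3)}$, so $y_3(l,-l,q)$ contains the factor $\mathbf 1\{|q|>N\}$ and vanishes.
- **$(0,0,2)$.** On $|\bar q|>N$, Eq. (16) gives $|W(q)|\lesssim|q_1q_2|^{-1-\gamma}\omega(N)$. The sum is $\tilde O(N^{-\gamma}\cdot N\eta\cdot\omega(N))$, which is negligible.
- **$(0,1,1)$.** This is the leading term.

#### Step 7: The leading term

We have $y_2(k,q)=e^{-s(k^2+q^2)}\mathbf 1\{|k+q|>N\}$. Hence $\kappa_{0,1,1}(q)=2iq\,\Gamma_q(s)$ and $W(q)=iS_qK_q^s/q$, where

$$\Gamma_q(s)=\frac1{|q|}\sum_{k=N-|q|+1}^N\frac{S_k}ke^{-s(2k^2+q^2)},$$

$$K_q^s=\mathbb E\,G''(z_0)\big[T_{t-s}(Z_se_q),\,T_t(Z_0e_{-q})\big].$$

Steps 5 and 6 reduce Eq. (15) to

$$\mathrm{II}=\frac2{1-\chi(0)}\int_0^\tau\zeta(s)\sum_{0<|q|\le N}S_q\Gamma_q(s)K_q^s\,ds+\tilde O(\eta\varepsilon_N).\tag{17}$$

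We next show that

$$\sum_{0<|q|\le N}|K_q^s-K_q(S)|\preceq\eta.\tag{18}$$

Comparing Fourier coefficients gives

$$\|T_{t-s}(e_qT_sZ_0)-T_t(e_qZ_0)\|_{C^1}\lesssim sq^2\|e_qZ_0\|_*.$$

By Eq. (14), Lem. A.1 and Eq. (8), the norm $\|e_q(Z_s-T_sZ_0)\|_*$ is $O(\tau N^{3/2}\eta)$ in $L^2(\mathbb P)$. Therefore

$$|K_q^s-K_q(S^{[0]})|\lesssim\tau q^2\omega(q)+\tau N^{3/2}\eta\,\omega(q)^{1/2}.$$

The right side sums to $\tilde O(\eta)$ over $|q|\le N$. Lem. A.2(b) replaces $S^{[0]}$ by $S$ at cost $O(\eta)$. This proves Eq. (18).

For $|q|>N/2$, we have $\Gamma_q\preceq\eta$ and $|K_q^s|\lesssim\omega(q)$. This part of the sum in Eq. (17) is $\tilde O(N^{-1-2\gamma}\eta)$, which is negligible.

For $|q|\le N/2$, we have $S_q\Gamma_q(s)\lesssim N^2\varepsilon_Ne^{-sN^2/2}$. At cost $\tilde O(\eta\varepsilon_N)$, we may therefore replace $K_q^s$ by $K_q(S)$, replace $\zeta/(1-\chi(0))$ by $1$, and extend the integral to infinity. This gives

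$$\mathrm{II}=\sum_{1\le q\le N/2}\alpha_qS_qK_q(S)+\tilde O(\eta\varepsilon_N),\qquad\alpha_q=\frac4q\sum_{k=N-q+1}^N\frac{S_k}{k(2k^2+q^2)}.$$

Here $\alpha_q\lesssim N^{-3-\gamma}$ and $N^{-3-\gamma}S_q\lesssim\varepsilon_N$. Hence $\mathrm{II}=O(\varepsilon_N)$.

Under (S2), $\alpha_q=N^{-3-\gamma}\big(2\sigma^2+O(\eta+q/N)\big)$. Since $\sum_{q\le N}(q/N)\omega(q)\preceq\eta$, both this error and the extension of the sum to $q\le N$ cost $\tilde O(\eta\varepsilon_N)$. This proves Prop. C.2. ∎

### C.3 The Leading Term Does Not Vanish

For $q\le N$, the ratio $b_{N,q}/\varepsilon_N$ is bounded. For fixed $q$, it converges to

$$b_q=2\sigma^2S_q\mathbf 1_{\gamma\ge0}-\frac{\sigma^4}{3+2\gamma}\mathbf 1_{\gamma\le0}.$$

By part (ii) and dominated convergence, $(\Phi_N-\Phi)/\varepsilon_N\to\sum_{q\ge1}b_qK_q$. If $\sigma>0$, then $b_q\ne0$ for large $q$. Part (iii) therefore follows from the next lemma.

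**Lemma C.4.** *Let $(b_q)_{q\in\mathbb Z}$ be real, even and bounded, with $b_n\ne0$ for some $n\ge1$. Fix $t,R>0$, and put $\mathcal E(\varphi)=\sum_{q\in\mathbb Z}b_qK_q$. Then $\mathcal E(e^{i(\cdot,\theta)})\ne0$ for some $\theta$ with $\|\theta\|\le R$.*

*Proof.* Suppose not. By Eq. (3), $u(t)$ is bounded in $H$ by a deterministic constant. The chain rule and Lem. A.1 give

$$\mathcal G(q,-q)=\varphi''(u(t))[v_q,v_{-q}]+\varphi'(u(t))[\tilde v_q],$$

where $v_q$ and $\tilde v_q$ do not depend on $\varphi$, and $\sum_q\mathbb E(\|v_q\|^2+\|\tilde v_q\|)<\infty$. Hence $\lambda\mapsto\mathcal E(e^{i\lambda(\cdot,\theta)})$ is entire, and $\mathcal E$ vanishes on all the functions $e^{i(\cdot,\theta)}$.

Every $\varphi\in C_b^2(H)$ is an iterated limit of linear combinations of these functions, by finite-dimensional projection, cutoff, periodization and Fejér summation. At each stage, the first two directional derivatives converge pointwise with uniform bounds. By dominated convergence, $\mathcal E=0$ on $C_b^2(H)$.

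Let $\psi>0$ be a trigonometric polynomial with $\int\psi=1$, and put

$$F=\int e_{-n}\log(\psi*e^{h_0}).$$

With $z=\exp(\partial_x^{-1}u(t))$, Eq. (3) gives

$$\frac{\psi*e^{h_0}}{\int e^{h_0}}=\sum_k\hat\psi(k)\,e^{tk^2}\frac{\hat z(k)}{\hat z(0)}\,e_k.$$

The finitely many ratios $\hat z(k)/\hat z(0)$ are $C_b^2$ functions of $u(t)$, and the left side is at least $\min\psi$. After smoothly modifying the logarithm below $\frac12\min\psi$, we find $\varphi\in C_b^2(H)$ with $\varphi(u(t))=|F|^2$ for every $h_0$.

Define

$$\pi_x(y)=\frac{\psi(x-y)e^{h_0(y)}}{(\psi*e^{h_0})(x)},\qquad\varrho=\int e_{-n}(x)\,\pi_x\,dx,\qquad\Lambda(x)=\sum_qb_q|\hat\pi_x(q)|^2.$$

Then $D_qF=\hat\varrho(-q)$ and $D_qD_{-q}F=-\int e_{-n}(x)|\hat\pi_x(q)|^2dx$. Since $K_q=\mathbb ED_qD_{-q}|F|^2$, the identity $\mathcal E(\varphi)=0$ reads

$$\mathbb E\sum_qb_q|\hat\varrho(q)|^2=\operatorname{Re}\mathbb E\big[\overline F\,\hat\Lambda(n)\big].\tag{19}$$

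By uniform approximation, Eq. (19) also holds when $\psi$ is the heat kernel at time $s\in(0,1)$. We now let $s\to0$.

Put $L=e^{2\|h_0\|_\infty}$, so that $\pi_x\le L\psi(x-\cdot)$. Then $|\varrho|\le L$ and $\varrho\to e_{-n}$ uniformly. The left side of Eq. (19) thus tends to $b_n\ne0$. We show that the right side tends to zero.

For real $f$, put $\nu_x(f)^2=\int\psi(x-y)|f(y)-f(x)|^2dy$. We have $D\pi_x[f]=\pi_x\big(f-\int\pi_xf\big)$ and $\|\pi_x\|_\infty\lesssim Ls^{-1/2}$. The Parseval identity and the Cauchy–Schwarz inequality give

$$\Big|\int\pi_xf-f(x)\Big|\le L^{1/2}\nu_x(f),\qquad|D\Lambda(x)[f]|\lesssim L^{3/2}s^{-1/2}\nu_x(f).\tag{20}$$

If $f$ is admissible in (G5), then

$$\int\nu_x(f)^2dx=2\sum_l(1-e^{-sl^2})|\hat f(l)|^2\lesssim s^{(1+\beta)/2}.$$

By stationarity, $F-\hat h_0(n)$ and $\hat\Lambda(n)$ are centered. By (G5) and Eq. (20), their variances are $O(s^{(1+\beta)/2})$ and $O(s^{(\beta-1)/2})$, respectively. Their covariance is therefore $O(s^{\beta/2})$.

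Finally, (G1) and stationarity give

$$\operatorname{Re}\mathbb E\big[\overline{\hat h_0(n)}\,\hat\Lambda(n)\big]=\frac{S_n}{n^2}\,\mathbb E\,D\Lambda(0)[\cos(n\,\cdot)].$$

This is $O(s^{1/2})$ by Eq. (20), because $\nu_0(\cos(n\,\cdot))=O(s)$. So the right side of Eq. (19) tends to zero, which is a contradiction. ∎

### C.4 The Corrected Initial Condition

*Proof of Cor. 3.3.* Set $\tilde S_q=S_q$ for $|q|>N$. For $1\le q\le N$ and large $N$,

$$\tilde S_q\ge S_q(1-2\sigma^2N^{-1-\gamma})\ge0,\qquad q^\gamma|\tilde S_q-S_q|\lesssim N^{-1-\gamma}\le q^{-\beta}.$$

Thus $\tilde S$ satisfies (S1) and (S2) with a constant independent of $N$.

Since $|b_{N,q}|\lesssim\varepsilon_N$, Lem. A.2(b) gives $\sum_q|K_q(S')-K_q(S)|\lesssim N\varepsilon_N\le\eta$ for every $S'$ on the segment from $S$ to $\tilde S$. By Lem. A.2(a),

$$J(\tilde S)-J(S)=-\sum_{q=1}^Nb_{N,q}K_q(S)+O(\eta\varepsilon_N).$$

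The coefficients $b_{N,q}$ formed from $\tilde S$ differ from those formed from $S$ by $O(\eta\varepsilon_N)$. Let $\tilde u_N$ be the Galerkin solution with initial spectrum $\tilde S$. Props. C.1 and C.2, applied to $\tilde S$, give

$$\mathbb E\varphi(\tilde u_N(t))-J(\tilde S)=\sum_{q=1}^Nb_{N,q}K_q(S)+\tilde O(\eta\varepsilon_N).$$

Adding the last two equations proves the corollary. ∎
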